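\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[titletoc,title]{appendix}
\setlist[enumerate]{label=(\roman*),noitemsep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cav}{cav}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pb}{\overline{p}}
\newcommand{\Vb}{\overline{V}}

\begin{document}

\title{\sc Covert learning and disclosure\\ about a real-valued state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender secretly chooses what to learn, and her findings limit what she can report. Escud\'e (2025) proves that, with two states and a monotone sender payoff, every equilibrium is unpersuasive or unraveling. I extend his theorem to every bounded prior, assuming that payoffs and messages depend on posterior means and that each message certifies an interval. In every equilibrium the lowest states form a single pool, possibly empty, on which the sender's payoff is constant. Above the pool the receiver is maximally skeptical and learns the sender's posterior mean exactly. Under two continuity conditions, I prove existence and give a formula for the sender's best equilibrium payoff. I then characterize the changes in verifiability that never lower this payoff when she can prove news better than the prior. Weaker forms of unraveling hold with non-monotone payoffs, arbitrary messages or costly learning.
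\end{abstract}

\section{Introduction}

A firm that commissions a product test usually decides in private how the test is run. So does a manager who orders a study of her own project. What either can claim afterwards depends on the certificates and grades for which the findings qualify. The audience must therefore judge both what the expert is withholding and what she chose to find out.

Escud\'e (2025) analyzes this problem when the state is binary and the sender prefers higher beliefs. His main theorem is a dichotomy. Either communication leaves the sender's payoff unchanged, or the equilibrium \emph{unravels}. In the second case each message is sent only by the lowest type able to send it, the receiver reads it that way, and nothing that the sender learned stays hidden.

Quality is rarely binary, and Escud\'e notes that his argument relies on two states and a monotone payoff. With two states, the sender can acquire any distribution of beliefs that has the right mean. With more states, very bad news is in limited supply, so she may be unable to become as pessimistic as her silence would allow.

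This paper shows that, when messages certify intervals of posterior means, this difficulty affects only the bottom of the distribution. Every equilibrium has a constant payoff below a cutoff state and unravels above it. The two halves of Escud\'e's dichotomy correspond to the two extreme positions of the cutoff.

\subsection{Example and overview of the results}
\label{sec:example}

Let the state be uniform on $[0,1]$. The sender can always stay silent. She can send $m_G$ if her posterior mean $s$ is at least $0.6$, and $m_E$ if it is at least $0.8$. Her payoff $v$ is $0$ when the receiver's expectation is below $0.25$, is $3$ when it lies in $[0.25,0.8)$, and is $4$ otherwise.

In one equilibrium, the sender learns whether the state exceeds $0.2$ and sends $m_G$ if it does. The receiver's expectation is $0.1$ after silence, $0.6$ after $m_G$ and $0.8$ after $m_E$. The sender earns $2.4$. No deviation does better, because type $s$ earns at most the convex function $7.5(s-0.2)^+$, whose prior expectation is $2.4$.

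In another equilibrium, she learns whether the state exceeds $0.6$ and sends $m_E$ if it does. Silence now means $0.3$, and she earns $3.4$. The relevant convex bound is $3+5(s-0.6)^+$.

In both equilibria the sender's payoff varies with her message, yet in neither does the receiver interpret silence as $0$. The dichotomy therefore fails, and the equilibrium payoff is not unique.

\paragraph{Unraveling above a pool.}
Theorem~\ref{thm:main} shows that the example displays the only way in which unraveling can fail. For every bounded prior, non-decreasing payoff and family of interval messages, each equilibrium pools the states below a cutoff and unravels above it. For binary priors the theorem allows arbitrary messages and contains Escud\'e's. Pools that violate the dichotomy can occur under every other prior (Proposition~\ref{prop:tight}).

\paragraph{The size of the pool.}
A larger pool has a higher mean, which makes the sender more willing to end up in it. This feedback explains the multiplicity in the example. Assume that the payoff is upper semi-continuous and that the certifiable lower bounds form a closed set. Theorem~\ref{thm:value} then expresses the feedback as a monotone fixed-point problem in one variable. Its largest solution gives the sender's best equilibrium. For thresholds and grades, the same problem delivers all equilibrium payoffs.

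\paragraph{More verifiability.}
With two states, Escud\'e shows that additional messages cannot hurt a sender who can already prove news better than the prior. This too fails with more states. Move the last jump of $v$ in the example from $0.8$ to $0.6$. By Theorem~\ref{thm:value}, the sender's best payoff is then $3.4$ without $m_G$ and $3.2$ with it. Under the same assumptions, Theorem~\ref{thm:cs} identifies exactly which changes are safe for all priors and payoffs. Apart from one pass/fail case, the only safe change is to make all news below some level certifiable.

\paragraph{Other payoffs, messages and technologies.}
Theorem~\ref{thm:general} drops both monotonicity and the interval assumption. The pool may then lie in the middle of the state space, and skepticism points towards it from both sides. For monotone payoffs, Proposition~\ref{prop:gaps} gives the exact condition on messages under which the sender's type is revealed whenever she earns more than her lowest payoff. Corollary~\ref{cor:cost} allows costly or constrained learning.

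\subsection{Literature}

The closest work is Escud\'e (2025). The model, its terminology and the idea that a covert sender wants to worsen the meaning of her messages are his. Theorem~\ref{thm:main} extends his Theorem~1. Theorems~\ref{thm:value} and~\ref{thm:cs} are the many-state counterparts of his results on value and comparative statics.

Unraveling goes back to Grossman (1981) and Milgrom (1981), and pools of low types to Verrecchia (1983) and Dye (1985). Several papers combine such pools with covert learning about a rich state. DeMarzo, Kremer and Skrzypacz (2019) show that, with affine payoffs, equilibrium tests minimize the non-disclosure belief. Shishkin (2023) obtains pass/fail tests with Dye evidence and a binary action. Whitmeyer and Zhang (2022) consider linear payoffs and exact certification at a fee. When learning is free, they find a lower pool whose mean solves a fixed-point equation. Each of these papers fixes an evidence technology with a single non-disclosure message. Here the payoff may be nonlinear and every message may be coarse, so that the absence of any second pool has to be proved.

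Pei (2015) shows that a sender who pays for information communicates all of it in cheap talk. Shishkin, Titova and Zhang (2026) study a fully informed sender. In her preferred laminar equilibria, every action but the lowest is induced exactly at the receiver's threshold. The analogous property here holds in all equilibria, with thresholds set by the evidence.

The main tool is the convex price function for Bayesian persuasion (Kamenica and Gentzkow, 2011) developed by Kolotilin (2018) and Dworczak and Martini (2019); see also Dizdar and Kov\'a\v{c} (2020) and Dworczak and Kolotilin (2024). The sender's objective here depends on off-path beliefs and need not be semi-continuous, so I prove the variant of their duality that I use.

\paragraph{Roadmap.}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:eq} contains the main theorem and the value formula. Section~\ref{sec:cs} compares verifiability structures, and Section~\ref{sec:ext} relaxes the assumptions. Proofs are in the appendices.

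\section{Model}
\label{sec:model}

A real-valued state $\omega$ has a non-degenerate prior $F$ with bounded support and mean $\pb$. Units are chosen so that $\min\supp F=0$ and $\max\supp F=1$. Atoms and gaps are allowed. The prior is \emph{binary} if $\supp F=\{0,1\}$.

The sender privately chooses a \emph{signal}, which is a joint distribution of $(\omega,s)$ with $\omega\sim F$ and $\E[\omega\mid s]=s$. She observes her \emph{type} $s$ and sends a message from a non-empty finite set $M(s)$. If the receiver's posterior mean is $p$, the sender earns $v(p)$. The function $v:[0,1]\to\mathbb{R}$ is non-decreasing, except in Theorem~\ref{thm:general}.

For finite measures on $[0,1]$, write $H\preceq K$ if $\int\psi\dd H\le\int\psi\dd K$ for all continuous convex $\psi$. By Strassen (1965), this holds iff $H$ and $K$ are the marginals of $s$ and $\omega$ under a joint measure with $\E[\omega\mid s]=s$. The feasible type distributions are thus the $G\preceq F$.

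Let $T$ consist of $(0,1)$ and whichever of $0$ and $1$ are atoms of $F$. Every signal has $s\in T$ almost surely, because $s\in\{0,1\}$ forces $\omega=s$. Each point of $T$ has positive probability under some signal.

\subsection{Posterior means determine messages}

Let $\mathcal{M}=\bigcup_s M(s)$, and let $S_m=\{s:m\in M(s)\}$ be the set of types that can send $m$. Following Escud\'e, I assume that $S_m$ has a smallest element $\ell_m$, called \emph{lowest-consistent} with $m$. Let $L=\{\ell_m:m\in\mathcal{M}\}$, and note that $0\in L$.\footnote{For measurability, $\mathcal{M}$ is a standard Borel space, and the graph of $M$, the map $m\mapsto\ell_m$, strategies and beliefs are Borel. By the Lusin--Novikov theorem (Kechris, 1995, Theorem 18.10), a Borel set with countable sections is a countable union of Borel graphs. Hence maxima of Borel functions over $M(s)$ are Borel in $s$ and are attained by Borel selections.}

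\begin{definition}
The verifiability structure $M$ is an \emph{interval structure} if every $S_m$ is an interval.
\end{definition}

Examples include cheap talk, certifiable thresholds ($S_m=[\ell_m,1]$), grades (finite partitions into cells $[a,b)$ and a top cell $[a,1]$), mandatory disclosure and Dye evidence.

With a binary prior, the posterior mean is the posterior belief. With other priors, letting messages depend only on the mean is a substantive assumption. Suppose instead that there are four states and that, besides silence, there is one certificate, available iff the sender is sure that the state is one of the top two. It is then an equilibrium to learn the state and present the certificate in both top states, so the best-paid message pools two types.

\subsection{Strategies and solution concept}

A strategy is a signal together with a possibly random choice of $m\in M(s)$ given $s$. An \emph{equilibrium} is a strategy and a belief function $\beta:\mathcal{M}\to[0,1]$ such that:
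\begin{enumerate}
\item the strategy maximizes $\E[v(\beta(m))]$;
\item $\beta(m)=\E[s\mid m]$ almost surely;
\item $\beta(m)\in\conv S_m$ for every $m$.
\end{enumerate}
Type $s$ can earn $w_\beta(s)=\max_{m\in M(s)}v(\beta(m))$, and off-path types are taken to do so.

Escud\'e restricts signals to finitely many realizations. The proofs of Theorems~\ref{thm:main} and~\ref{thm:general} use only deviations of that kind. They therefore apply to his formulation too, where the measurability assumptions are unnecessary.

\section{Pooling and unraveling in equilibrium}
\label{sec:eq}

An equilibrium is \emph{unpersuasive} if $v(\beta(m))=v(\pb)$ almost surely. It is \emph{unraveling} if $s=\ell_m=\beta(m)$ almost surely. These equalities express Escud\'e's three properties: the type is lowest-consistent with its message, the receiver is maximally skeptical, and the type is revealed.

For $q\in[0,1]$, split $F=F_q+F^q$ into its lowest mass $q$ and its highest mass $1-q$, dividing an atom if necessary. Let
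\[
e(q)=\frac1q\int\omega\dd F_q,\qquad e(0)=0 .
\]
The function $e$ is non-decreasing, is strictly increasing where positive, and satisfies $e(1)=\pb$.

\begin{theorem}[Unraveling above a pool]
\label{thm:main}
Suppose that $M$ is an interval structure or that $F$ is binary. In every equilibrium there are a cutoff $z\in[0,1]$ and a set of messages $B$, sent with some probability $q\in[0,1]$, such that almost surely:
\begin{enumerate}
\item $m\in B$ if $\omega<z$, and $m\notin B$ if $\omega>z$;
\item if $m\in B$, then $v(\beta(m))=v(e(q))$;
\item if $m\notin B$, then $s=\ell_m=\beta(m)$.
\end{enumerate}
If $F$ is binary and the equilibrium is not unpersuasive, then $B$ can be taken empty.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The last sentence is Escud\'e's theorem, obtained here without upper semi-continuity of $v$ or finiteness of signals. I call $B$ a \emph{pool}.

To see the logic, suppose that a well-paid message is sent by a type above its lower bound. The sender could secretly merge that realization with a little of a worse-paid one. She would still qualify for the message and would send it more often. This deviation only discards information, so it is feasible under any prior.

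The worst-paid messages cannot be diluted in this way. If they are unraveled too, there is no need for a pool. Otherwise the sender gains by assigning the lowest states to them, which saves better states for the other messages.

Given a pool, let $H$ be the distribution of $s$ on the event $m\notin B$, a measure of mass $1-q$. By the theorem, $H\preceq F^q$ and $H$ is concentrated on $L$. Call any pair $(q,H)$ with these two properties an \emph{outcome}. Without knowledge of $v$, no outcome can be ruled out.

\begin{proposition}[Tightness]
\label{prop:tight}
For any $F$, $M$ and outcome $(q,H)$, some continuous non-decreasing $v$ admits an equilibrium in which $\beta(m)$ has distribution $q\delta_{e(q)}+H$. If $F$ is not binary, some such $v$ and some two-message threshold structure admit an equilibrium that is neither unpersuasive nor unraveling.
\end{proposition}

The proof is in Appendix~\ref{app:value}.

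\subsection{The sender's value}

Assume now that $v$ is upper semi-continuous and that $L$ is closed.\footnote{Escud\'e's existence condition is that $\lambda(s)=\max_{m\in M(s)}\ell_m$ be upper semi-continuous. It implies that $L=\{s:\lambda(s)\ge s\}$ is closed.} Define
\begin{gather*}
u(s)=v\big(\max (L\cap[0,s])\big),\\
R(q)=\max_{H\preceq F^q}\int u\dd H,\qquad
W(c)=\max_{G\preceq F}\int\max\{c,u\}\dd G .
\end{gather*}
Thus $R(q)$ is the value of the states above a pool of size $q$, when each type is paid as the nearest lowest-consistent type at or below it. The quantity $W(c)$ is the value of all states when the sender also has an outside option $c$.

\begin{definition}
A pool size $q$ is \emph{self-sustaining} if it maximizes
\[
t\mapsto t\,v(e(q))+R(t)
\]
on $[0,1]$. An outcome $(q,H)$ is a \emph{solution} if $q$ is self-sustaining and $H$ attains $R(q)$.
\end{definition}

The sender chooses the size $t$ of the pool taking its reputation $e(q)$ as given, since the receiver cannot see her choice. One obstacle may stop her from enlarging the pool: its message may certify an upper bound. Call $r<1$ a \emph{cap} if $r=\max S_m$ for some $m$ and $L\cap(r,r+\varepsilon)=\emptyset$ for some $\varepsilon>0$. Thresholds, grades, cheap talk and structures with $L=[0,1]$ have no caps.

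\begin{theorem}[Existence and value]
\label{thm:value}
Suppose that $v$ is upper semi-continuous, that $L$ is closed, and that $M$ is an interval structure or $F$ is binary.
\begin{enumerate}
\item For every solution $(q,H)$, there is an equilibrium in which $\beta(m)$ has distribution $q\delta_{e(q)}+H$ and the sender earns $W(v(e(q)))$.
\item Every equilibrium has a pool whose outcome is a solution, or a pool used by a single type that is a cap.
\item There is a largest self-sustaining size $q^*$, and $(q^*,H)$ is a solution for every $H$ attaining $R(q^*)$. Hence an equilibrium exists. The sender's highest equilibrium payoff is
\[
\Vb_M(v,F)=q^*v(e(q^*))+R(q^*)=W\big(v(e(q^*))\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:value}. Without caps, parts (i) and (ii) describe all equilibrium payoffs. Since $W$ is non-decreasing, the sender weakly prefers solutions with larger pools. Part (iii) holds with or without caps, and shows that her best payoff depends on $M$ only through $L$.

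\subsection{Proving news better than the prior}

Escud\'e's condition that the sender can \emph{prove news better than the prior} (PNBP) reads $v(\max L)>v(\pb)$. If it fails, then $u\le v(\pb)$. Hence $q^*=1$ and $\Vb_M=v(\pb)$, whatever the prior.

If PNBP holds and $F$ is binary, then $R(t)=(1-t)u(1)$ for $t\ge1-\pb$, and $u(1)>v(\pb)$. No size above $1-\pb$ is then self-sustaining, so $e(q^*)=0$. The formula reduces to the concave envelope $(\cav u)(\pb)$. With more states, the example in Section~\ref{sec:example} satisfies PNBP and still has two equilibrium payoffs.

\section{Verifiability comparative statics}
\label{sec:cs}

Let $M'$ and $M''$ be interval structures with closed lowest-consistent sets $L'$ and $L''$. For binary priors, Escud\'e shows that moving from $M'$ to $M''$ never hurts under PNBP iff $L'\subseteq L''$. To state the answer for all priors, let
\[
k=\max\{t:[0,t]\subseteq L''\},\qquad A'=L'\cap(k,1],\qquad A''=L''\cap(k,1].
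\]

\begin{theorem}[More verifiability]
\label{thm:cs}
The following are equivalent.
\begin{enumerate}
\item $\Vb_{M''}(v,F)\ge\Vb_{M'}(v,F)$ for every prior $F$ and every non-decreasing upper semi-continuous $v$ such that PNBP holds under $M'$.
\item $A'$ equals $A''$, is empty, or consists of the smallest element of $A''$.
\end{enumerate}
If (ii) fails, then (i) fails at a prior with at most four states.
\end{theorem}

The proof is in Appendix~\ref{app:cs}. The first two cases of (ii) include every change of the form $L''=L'\cup[0,k]$. They allow further additions only when $[0,k]$ already covers $L'$. In the third case, a single standard lies above $k$ and only stricter ones are added there.

For finitely many thresholds, $k=0$. So once there are two positive thresholds, every new one hurts the sender for some prior and payoff satisfying PNBP.

The harm works through the pool. An easier certificate tempts the sender to take the better states out of the pool, which lowers its reputation. A harder certificate can have the same effect. It absorbs fewer intermediate states, and the sender uses the remainder to lift pooled states to a lower certificate.

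\section{General payoffs, messages and learning costs}
\label{sec:ext}

A \emph{gap} of $S_m$ is a pair $a<b$ in $S_m$ with $S_m\cap(a,b)=\emptyset$. The results of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}[Two-sided unraveling]
\label{thm:general}
Let $F$ and $M$ be arbitrary, and let $v$ be bounded and Borel. In every equilibrium, $T$ splits from left to right into intervals $T_-$, $Z$ and $T_+$, some possibly empty, such that for some constant $c$, almost surely:
\begin{enumerate}
\item the payoff equals $c$ if $s\in Z$ and exceeds $c$ otherwise;
\item $s\in Z$ if $\omega$ is interior to $Z$, and $s\notin Z$ if $\omega\notin Z$;
\item $s=\min(S_m\cap(Z\cup T_+))$ if $s\in T_+$, and $s=\max(S_m\cap(T_-\cup Z))$ if $s\in T_-$;
\item if $s\notin Z$, then $\beta(m)=s$, or $m$ is sent by exactly two types and they form a gap of $S_m$.
\end{enumerate}
If $F$ is binary, then the payoff is almost surely constant, or $s=\beta(m)=\min S_m$ almost surely, or $s=\beta(m)=\max S_m$ almost surely.
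\end{theorem}

With two states, full revelation in equilibria with a non-constant payoff thus needs no monotonicity. With more states, a message meaning ``the result was extreme'' can pool two types even when $v$ is monotone. The next result says exactly when this can happen.

\begin{proposition}[Gaps]
\label{prop:gaps}
For any $M$, the following are equivalent.
\begin{enumerate}
\item For every $F$, every non-decreasing $v$ and every equilibrium, $\beta(m)=s$ almost surely on the event that the payoff exceeds its essential infimum.
\item Every gap $a<b$ of every $S_m$ satisfies $b=\sup(L\cap[0,b))$.
\end{enumerate}
\end{proposition}

Finally, let each signal carry a cost in $[0,\infty]$, which the sender subtracts from her expected payoff. Assume that some signal has finite cost and that garbling a signal never raises its cost. Infinite costs represent constraints on learning.

\begin{corollary}[Costly learning]
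\label{cor:cost}
Let $M$ be an interval structure and $v$ non-decreasing. In every equilibrium with such costs, $s=\ell_m=\beta(m)$ almost surely on the event that $v(\beta(m))$ exceeds its essential infimum.
\end{corollary}

\begin{appendices}

\section{Price functions}
\label{app:price}

\begin{lemma}
\label{lem:price}
Let $w:[0,1]\to\mathbb{R}$ be bounded, and let $U$ be the supremum of $\int w\dd G$ over finitely supported $G\preceq F$. There is a convex $\varphi:T\to\mathbb{R}$ with $\varphi\ge w$ on $T$ and $\int\varphi\dd F=U$. If $F$ is binary, $\varphi$ can be taken affine.
\end{lemma}

\begin{proof}
Adding a constant, assume $w\ge0$. Then $g=w\,1_{\{0,1\}}$ is convex on $[0,1]$. Fix a non-empty finite $A\subset(0,1)$. For Borel functions $f=(f_a)_{a\in A}$ with $f_a\ge0$ and $\sum_af_a\le1$, put
\[
J(f)=\int\Big[\sum_af_aw(a)+\Big(1-\sum_af_a\Big)g\Big]\dd F,\qquad
\Gamma_a(f)=\int f_a(\omega)(\omega-a)\dd F .
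\]
If $\Gamma(f)=0$, then $J(f)\le U$. To see this, consider the signal that announces $a$ with probability $f_a(\omega)$, and otherwise announces which of $\{0\}$, $(0,1)$ and $\{1\}$ contains $\omega$. It yields at least $J(f)$.

The range of $\Gamma$ is convex. It has $0$ in its interior, because $F$ has mass on both sides of each $a$. The bounded concave function $y\mapsto\sup\{J(f):\Gamma(f)=y\}$ therefore has a supergradient at $0$. So for some $\lambda\in\mathbb{R}^A$, we have $J(f)+\lambda\cdot\Gamma(f)\le U$ for all $f$. Maximizing over $f$ pointwise gives $\int\varphi_A\dd F\le U$, where
\[
\varphi_A(\omega)=\max\Big\{g(\omega),\ \max_{a\in A}\big[w(a)+\lambda_a(\omega-a)\big]\Big\}.
\]
This function is convex and non-negative, and $\varphi_A\ge w$ on $A\cup\{0,1\}$.

For $t\in T$, convexity gives $\varphi_A\ge\varphi_A(t)$ on $[0,t]$ or on $[t,1]$. Hence
\[
0\le\varphi_A(t)\le U/\min\{F([0,t]),F([t,1])\}<\infty .
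\]
Direct the sets $A$ by inclusion. By Tychonoff's theorem, a subnet of $(\varphi_A)$ converges pointwise on $T$. Its limit $\varphi$ is convex and at least $w$.

The displayed bound is uniform on compact subsets of $(0,1)$, so the convex functions $\varphi_A$ are equi-Lipschitz on each $[\delta,1-\delta]$. Convergence is thus uniform on $[\delta,1-\delta]\cup(T\cap\{0,1\})$, and the integral of $\varphi$ over this set is at most $U$. Letting $\delta\downarrow0$ gives $\int\varphi\dd F\le U$. Jensen's inequality gives the reverse inequality. If $F$ is binary, replace $\varphi$ by its chord over $[0,1]$.
\end{proof}

For convex $\varphi:T\to\mathbb{R}$, let $T_+$ be the set of $t$ such that $\varphi(t')<\varphi(t)$ for some $t'<t$. Define $T_-$ likewise with $t'>t$, and let $Z$ be the set of minimizers.

If $t\in T_+$, convexity gives $\varphi<\varphi(t)$ just to the left of $t$, and $\varphi>\varphi(t)$ everywhere to its right. The mirror statement holds on $T_-$. So $T_-$, $Z$ and $T_+$ are consecutive intervals partitioning $T$, with $\varphi$ strictly decreasing on $T_-$ and strictly increasing on $T_+$. Let $z=\inf T_+$, with $z=1$ if $T_+$ is empty.

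\begin{lemma}
\label{lem:geometry}
Suppose that a signal satisfies $\E\varphi(s)=\int\varphi\dd F<\infty$. Then almost surely:
\begin{enumerate}
\item if $s\in Z$, then $\omega\in Z$;
\item if $s\in T_+$, then $\omega\notin T_-$ and $\omega\ge\inf T_+$;
\item if $s\in T_-$, then $\omega\notin T_+$ and $\omega\le\sup T_-$.
\end{enumerate}
Let $q=\Pr(s\notin T_+)$, and let $H$ be the distribution of $s$ on $\{s\in T_+\}$. Then $F_q(T_+)=0$, $H\preceq F^q$ and $\int\varphi\dd H=\int\varphi\dd F^q$. If $q>0$, then $\E[s\mid s\notin T_+]=e(q)$.
\end{lemma}

\begin{proof}
By Jensen's inequality and the hypothesis, $\E[\varphi(\omega)\mid s]=\varphi(s)$ almost surely. If the conditional distribution of $\omega$ is $\delta_s$, then (i)--(iii) are trivial. Otherwise it has mass on both sides of $s$. It is also concentrated on the interval $I$ where $\varphi$ coincides with a supporting line at $s$, so $s$ is interior to $I$.

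If $s\in Z$, the line is flat and $I\subseteq Z$. If $s\in T_+$, the line has positive slope. Then no point of $I$ lies in $T_-$, and every point of $I$ except possibly its left end lies in $T_+$. This proves (i) and (ii), and (iii) is symmetric.

It follows that $\omega\ge z$ on $\{s\in T_+\}$. On the complement $\omega\notin T_+$, and so $\omega\le z$. The distributions of $\omega$ on these two events are therefore $F^q$ and $F_q$. Both events are determined by $s$, which gives the remaining assertions.
\end{proof}

\begin{lemma}
\label{lem:eqprice}
Let $v$ be bounded and Borel. Every equilibrium has a convex \emph{price} $\varphi:T\to\mathbb{R}$, affine if $F$ is binary, such that
\begin{gather}
\varphi\ge v(\beta(m))\ \text{ on } S_m\cap T,\ \text{ for every } m, \label{eq:P1}\\
v(\beta(m))=\varphi(s)\ \text{ almost surely},\qquad \E\varphi(s)=\int\varphi\dd F. \label{eq:P2}
\end{gather}
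If $v$ is non-decreasing, then also
\begin{equation}
\varphi\ge v(0)\ \text{ on } T,\qquad \varphi\ge v\ \text{ on } L\cap T. \label{eq:P3}
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:price} to $w_\beta$. This gives \eqref{eq:P1}. By the sender's optimality and Jensen's inequality,
\[
U\le\E v(\beta(m))\le\E\varphi(s)\le\int\varphi\dd F=U,
\]
which gives \eqref{eq:P2}. Finally, \eqref{eq:P3} follows from \eqref{eq:P1} and $\beta(m)\ge\ell_m$.
\end{proof}

\section{Proofs of the unraveling results}
\label{app:main}

Fix an equilibrium and its price $\varphi$, with the associated sets $T_-$, $Z$ and $T_+$.

\subsection{Proof of Theorem~\ref{thm:general}}

Part (i) follows from \eqref{eq:P2} with $c=\inf\varphi$, and part (ii) from Lemma~\ref{lem:geometry}. By \eqref{eq:P1} and \eqref{eq:P2},
\begin{equation}
s \text{ minimizes } \varphi \text{ on } S_m\cap T,\ \text{ almost surely}. \label{eq:min}
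\end{equation}
This gives (iii).

For almost every $m$, the conditional distribution of $s$ has mean $\beta(m)$ and is concentrated on
\[
N_m=\{t\in S_m\cap T:\varphi(t)=v(\beta(m))\}.
\]
If $v(\beta(m))>c$, then $N_m$ has at most one point in $T_-$, at most one in $T_+$ and none in $Z$. If the conditional distribution is degenerate, then $\beta(m)=s$. Otherwise it charges some $a\in T_-$ and some $b\in T_+$. By convexity,
\begin{equation}
\varphi<v(\beta(m))\ \text{ on } (a,b). \label{eq:gap}
\end{equation}
By \eqref{eq:P1}, the pair $a<b$ is then a gap of $S_m$. This proves (iv).

If $F$ is binary, then $T=[0,1]$ and $\varphi$ is constant or strictly monotone. The last assertion follows from \eqref{eq:P2}, \eqref{eq:min} and Bayes' rule. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

First, almost surely,
\begin{equation}
s\in T_+\Rightarrow s=\ell_m=\beta(m),\qquad
s\in T_-\Rightarrow s=\max S_m=\beta(m). \label{eq:ends}
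\end{equation}
For binary $F$, a non-empty $T_+$ or $T_-$ makes $\varphi$ strictly monotone, so this was just shown. Now let $M$ be an interval structure and let $s\in T_+$. Types just below $s$ have a lower price, so by \eqref{eq:min} they are not in $S_m$. Since $S_m$ is an interval, $s=\ell_m$. The case $s\in T_-$ is symmetric. There are no gaps, so $\beta(m)=s$ by Theorem~\ref{thm:general}(iv).

Suppose that $\Pr(s\in Z)>0$. Up to a null set, the event $\{s\in Z\}$ equals $\{v(\beta(m))=\min\varphi\}$, so it is determined by the message. Hence
\[
x:=\E[s\mid s\in Z]=\E[\beta(m)\mid s\in Z].
\]
Since $Z$ and the level sets of $v$ are intervals, $x\in Z$ and $v(x)=\min\varphi=\varphi(x)$.

Suppose that $\Pr(s\in T_-)>0$. On this event $\varphi(s)=v(s)$, by \eqref{eq:P2} and \eqref{eq:ends}. On $T_-$ the function $\varphi$ is strictly decreasing and $v$ is non-decreasing, so they agree at only one point $s_0$. Moreover $\Pr(s\in Z)=0$. Otherwise we would have $s_0<x$ and $v(s_0)=\varphi(s_0)>\varphi(x)=v(x)$.

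There are therefore two cases.

\emph{Case A: $\Pr(s\in T_-)=0$.} Let $B=\{m:v(\beta(m))=\inf\varphi\}$.

\emph{Case B: $\Pr(s\in T_-)>0$.} Let $B=\{m:\beta(m)=s_0\}$.

In both cases, almost surely $m\in B$ iff $s\notin T_+$. Lemma~\ref{lem:geometry} gives (i), and \eqref{eq:ends} gives (iii). If $q>0$, Lemma~\ref{lem:geometry} also shows that $e(q)$ equals $x$ in Case A and $s_0$ in Case B. This gives (ii), together with
\begin{equation}
e(q)\in T\quad\text{and}\quad\varphi(e(q))=v(e(q))\qquad\text{if } q>0. \label{eq:touch}
\end{equation}

Finally, let $F$ be binary and let the equilibrium not be unpersuasive. By (ii), $q<1$. So $T_+$ is non-empty and the affine function $\varphi$ is strictly increasing. By \eqref{eq:min} and Bayes' rule, $s=\ell_m=\beta(m)$ almost surely. We may then take $B=\emptyset$ and $z=0$. \qed

\subsection{Proof of Proposition~\ref{prop:gaps}}

Assume (ii). If the payoff exceeds its essential infimum, then $s\notin Z$. By Theorem~\ref{thm:general}(iv), it suffices to rule out such a message being shared by the two ends of a gap $a<b$. For a shared message, $\beta(m)\in(a,b)$. By (ii) there is $l\in L\cap(\beta(m),b)$. Then \eqref{eq:P3} gives $\varphi(l)\ge v(l)\ge v(\beta(m))$, contradicting \eqref{eq:gap}.

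Now let (ii) fail at a gap $a<b$ of $S_{m^*}$. Choose $a<y<r<b$ with $L\cap[r,b)=\emptyset$, and let $v=1_{[r,1]}$. Let $G$ put mass $1/2$ on $y$ and mass $1/2$ on $\{a,b\}$, the latter with conditional mean $r$. Obtain $F$ from $G$ by spreading $a$ to $\{0,y\}$ and $b$ to $\{y,1\}$, preserving means.

The sender chooses $G$. Types $a$ and $b$ send $m^*$, and type $y$ sends some $m_0\in M(y)$. Set $\beta(m^*)=r$, $\beta(m_0)=y$ and $\beta(m)=\ell_m$ otherwise. These beliefs satisfy equilibrium conditions (ii) and (iii). Also $w_\beta=0$ on $(a,b)$, so
\[
w_\beta(s)\le\psi(s):=\max\Big\{\frac{y-s}{y-a},\ \frac{s-y}{b-y}\Big\}.
\]
The function $\psi$ is convex, and affine on $[0,y]$ and on $[y,1]$. So no strategy earns more than $\int\psi\dd F=\int\psi\dd G=1/2$, which is what the sender earns. This equilibrium violates (i). \qed

\subsection{Proof of Corollary~\ref{cor:cost}}

Let $G$ be the equilibrium distribution of $s$. If $G$ is degenerate, then $\beta(m)=\pb$ almost surely and there is nothing to prove.

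Otherwise regard $s$ as a state with prior $G$, and let $\conv\supp G$ play the role of $[0,1]$. Any signal about $s$ is a garbling of the equilibrium signal, so it costs no more. Observing $s$ and following the equilibrium messaging strategy is therefore optimal in the costless problem with prior $G$.

Hence \eqref{eq:P1} and \eqref{eq:P2} hold in that problem. The proof of Theorem~\ref{thm:main} for interval structures uses only these two facts, Bayes' rule and the monotonicity of $v$. So it applies. Types outside the pool are at least the pool's mean, so a pool of positive probability receives the lowest payoff. The claim follows. \qed

\section{Proofs of Proposition~\ref{prop:tight} and Theorem~\ref{thm:value}}
\label{app:value}

\subsection{Implementing an outcome}
\label{app:implement}

Fix an outcome $(q,H)$, and put $x=e(q)$ and $G=q\delta_x+H$. Then $G\preceq F$, and $H$ is concentrated on $L\cap[x,1]$. Let $\sigma(s)$ be a Borel selection maximizing $\ell_m$ over $M(s)$. Note that $\ell_{\sigma(s)}=s$ for $s\in L$.

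The sender chooses $G$ and sends $\sigma(s)$. Set $\beta(\sigma(x))=x$, and $\beta(m)=\ell_m$ for all other messages. If $s\in L$ and $s>x$, then $\sigma(s)\ne\sigma(x)$. Hence $\beta(\sigma(s))=s$ almost surely, and the beliefs satisfy equilibrium conditions (ii) and (iii). The sender earns $\int v\dd G$, while
\begin{equation}
w_\beta(s)\le\max\{v(x),\,v(\ell_{\sigma(s)})\}\qquad\text{for all } s. \label{eq:dev}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Choose $z$ such that $F_q$ is concentrated on $[0,z]$ and $F^q$ on $[z,1]$. Let $v(s)=(s-z)^+$. Since $v(x)=0$, inequality \eqref{eq:dev} gives $w_\beta\le v$. By convexity, no strategy earns more than $\int v\dd F=\int v\dd G$. So the profile above is an equilibrium.

If $F$ is not binary, take $q$ with $F(\{0\})<q<1-F(\{1\})$. Then $e(q)>0$, and $z$ can be chosen in $(0,1)$. The conditional mean $h$ of $F^q$ exceeds $z$. Use thresholds $0$ and $h$, with $H=(1-q)\delta_h$. The two messages yield different payoffs, and the lower one induces the belief $e(q)\neq0$.
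\end{proof}

\subsection{Preliminaries for Theorem~\ref{thm:value}}

The function $u$ is non-decreasing and upper semi-continuous. It is at most $v$, with equality on $L$. The set $\{(q,H):H\preceq F^q\}$ is compact in the weak topology. So the maxima defining $R$ and $W$ are attained, and $R$ is upper semi-continuous. Adding the atom $t\delta_{e(t)}$ to a maximizer for $R(t)$ shows that
\begin{equation}
ct+R(t)\le W(c)\qquad\text{for all } c,t. \label{eq:weak}
\end{equation}

Let $\tau(c)$ be the largest maximizer of $ct+R(t)$. It is non-decreasing in $c$, since the objective has increasing differences. Tarski's (1955) theorem says that a non-decreasing map $\Phi:[0,1]\to[0,1]$ has the fixed point $\sup\{q:q\le\Phi(q)\}$. Let $q^*$ be this point for $\Phi(q)=\tau(v(e(q)))$. Then $q^*$ is self-sustaining, and
\begin{equation}
q\le\tau(v(e(q)))\ \Rightarrow\ q\le q^*. \label{eq:tarski}
\end{equation}
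In particular, $q^*$ is the largest self-sustaining size.

\begin{lemma}
\label{lem:option}
Let $w=\max\{c,u\}$ and let $G$ attain $W(c)$. There is $\hat c\ge c$ with the following properties, where $\hat H$ is the restriction of $G$ to $\{w>\hat c\}$ and $1-t$ is its mass.
\begin{enumerate}
\item $\hat H\preceq F^t$, and $\hat H$ is concentrated on $L\cap\{v>\hat c\}$.
\item $w\ge\hat c$ holds $G$-almost everywhere, and $\hat c=c$ or $\hat c=u(e(t))$.
\item $W(\hat c)=\hat ct+\int v\dd\hat H=\hat ct+R(t)$. In particular, $t\le\tau(\hat c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:price} for $w$. Since $G$ is optimal, $\varphi=w$ holds $G$-almost everywhere and $\int\varphi\dd G=\int\varphi\dd F$. So Lemma~\ref{lem:geometry} applies.

Consider $s\in T$ with $\varphi(s)=w(s)$. We cannot have $s\in T_-$, because $w$ is non-decreasing and $\varphi\ge w$. If $s\in T_+$, then $w(r)\le\varphi(r)<w(s)$ for all $r$ just below $s$. Hence $w(s)>c$. Also $s\in L$, because $w$ is locally constant outside the closed set $L$. Thus $w(s)=v(s)$.

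If $G(Z)=0$, put $\hat c=c$. Otherwise put $\hat c=\min\varphi$. In both cases $\hat H$ is the restriction of $G$ to $T_+$, and $w\geq\hat c$ almost everywhere. Lemma~\ref{lem:geometry} now gives (i).

If $G(Z)>0$, then $w=\hat c$ almost everywhere on $Z$, and $G$ has conditional mean $e(t)$ on $Z$. Level sets of $w$ are intervals, so $\hat c=w(e(t))$. This gives (ii).

Finally, $\varphi\ge\max\{\hat c,u\}$ on $T$. So
\[
W(\hat c)\le\int\varphi\dd F=\hat ct+\int v\dd\hat H\le\hat ct+R(t),
\]
and \eqref{eq:weak} gives (iii).
\end{proof}

If $\hat c=c$ in the lemma, then $W(c)=ct+R(t)$. If $\hat c>c$, then $w=u$ holds $G$-almost everywhere, so $W(c)\le R(0)$. Together with \eqref{eq:weak}, this yields
\begin{equation}
W(c)=\max_{t\in[0,1]}\{ct+R(t)\}. \label{eq:W}
\end{equation}

\begin{lemma}
\label{lem:shrink}
Let $q>q^*$ and $c=v(e(q))$. There are $t<q$ and $\hat H\preceq F^t$, concentrated on $L\cap\{v>c\}$, such that $ct+\int v\dd\hat H>cq+R(q)$.
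\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:option} at $c$. Suppose that $\hat c>c$. Then $v(e(q))<\hat c=u(e(t))\le v(e(t))$. So $t>q$ and $t\le\tau(\hat c)\le\tau(v(e(t)))$, contradicting \eqref{eq:tarski}.

Hence $\hat c=c$. By \eqref{eq:tarski}, $t\le\tau(c)<q$. Since $q$ is not a maximizer, $cq+R(q)<W(c)=ct+\int v\dd\hat H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

\emph{Part (i).} Use the profile of Appendix~\ref{app:implement}, and let $c=v(e(q))$. The sender earns $cq+R(q)$, which equals $W(c)$ by \eqref{eq:W}. By \eqref{eq:dev}, $w_\beta\le\max\{c,u\}$, so no strategy earns more.

\medskip\noindent
\emph{Part (ii).} Take the pool constructed in the proof of Theorem~\ref{thm:main}, with outcome $(q,H)$, and let $c=v(e(q))$.

In Case B, the pool is used only by $s_0\in T_-$. Thus $s_0<1$, and $s_0=\max S_m$ for some $m$ by \eqref{eq:ends}. Just to the right of $s_0$ we have $\varphi<\varphi(s_0)=v(s_0)$. By \eqref{eq:P3}, no point of $L$ lies there. So $s_0$ is a cap.

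In Case A, Lemma~\ref{lem:geometry} gives $F(T_-)=0$. A non-empty $T_-$ would contain $T\cap[0,r]$ for some $r\in T$, which has positive mass. So $T_-$ is empty and $\varphi$ is non-decreasing. Then \eqref{eq:P3} gives $\varphi\ge u$ on $T$. Also $\varphi\ge c$, since $c=\min\varphi$ if $q>0$ and $c=v(0)$ if $q=0$. Hence
\[
W(c)\le\int\varphi\dd F=cq+\int v\dd H\le cq+R(q)\le W(c).
\]
All these inequalities are equalities, so $(q,H)$ is a solution.

\medskip\noindent
\emph{Part (iii).} Let $H$ attain $R(q^*)$, and put $c^*=v(e(q^*))$. By \eqref{eq:W}, $G=q^*\delta_{e(q^*)}+H$ attains $W(c^*)$. Apply Lemma~\ref{lem:option} to $G$.

Since $w(e(q^*))=c^*\le\hat c$, we have $\hat H\le H$, and so $t\ge q^*$. Both alternatives in Lemma~\ref{lem:option}(ii) then give $\hat c\le v(e(t))$. Thus $t\le\tau(v(e(t)))$, and \eqref{eq:tarski} gives $t=q^*$. Therefore $H=\hat H$ is concentrated on $L$. By part (i), $W(c^*)$ is an equilibrium payoff.

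Now take any equilibrium, with price $\varphi$ and the pool constructed in the proof of Theorem~\ref{thm:main}. Let $(q,H)$ be its outcome and $c=v(e(q))$. The sender earns $cq+\int v\dd H\le W(c)$, so it suffices to show that $q\le q^*$. Suppose not, and take $t$ and $\hat H$ from Lemma~\ref{lem:shrink}.

Define $\tilde\varphi(r)=\inf\{\varphi(r'):r'\in T,\ r'\ge r\}$. This function is convex and at most $\varphi$. It equals $\varphi$ on $T_+$. Elsewhere it equals $\inf\varphi$, which is at most $c$ by \eqref{eq:touch}.

If $l\in L\cap T$ and $v(l)>c$, then $l>e(q)$ and $\varphi(l)\ge v(l)>\varphi(e(q))$. So $l\in T_+$ and $v(l)\le\tilde\varphi(l)$. Moreover $F^t-F^q\le F_q$ puts no mass on $T_+$, by Lemma~\ref{lem:geometry}. Therefore
\[
\int v\dd\hat H\le\int\tilde\varphi\dd F^t\le c(q-t)+\int\varphi\dd F^q .
\]
By Lemma~\ref{lem:geometry}, the last integral equals $\int\varphi\dd H=\int v\dd H\le R(q)$. This contradicts Lemma~\ref{lem:shrink}. \qed

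\section{Proof of Theorem~\ref{thm:cs}}
\label{app:cs}

Primes on $u$, $R$ and $W$ indicate the structure.

\subsection{Sufficiency}

Condition (ii) implies $L'\subseteq L''$, so $R''\ge R'$ and $W''\ge W'$. Let $(q,H)$ be a solution under $M'$ that yields $\Vb_{M'}$. Put $x=e(q)$ and $c=v(x)$.

If $x\le k$, then $q\delta_x+H$ is concentrated on $L''$. Hence $\Vb_{M'}\le R''(0)\le\Vb_{M''}$.

Now let $x>k$. It suffices to show that $q$ is at most the largest self-sustaining size under $M''$, since then $\Vb_{M''}\ge W''(c)\ge W'(c)=\Vb_{M'}$. Suppose not. Lemma~\ref{lem:shrink} gives $t<q$ and $\hat H\preceq F^t$, concentrated on $L''\cap\{v>c\}\subseteq A''$, with
\[
ct+\int v\dd\hat H>cq+R'(q).
\]
If $A'=A''$, this contradicts $q$ being self-sustaining under $M'$. The set $A'$ is not empty, because PNBP gives $\max L'>\pb\ge x>k$.

This leaves $A'=\{h\}$ with $h=\min A''<1$. Some signal gives type $h$ positive probability, and $v(h)>v(\pb)$. So $W'(v(\pb))>v(\pb)$, and therefore $q<1$. Since $H$ is concentrated on $L'\cap[x,1]=\{h\}$, the conditional mean of $F^q$ is $h$.

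As $h<1$ and $1\in\supp F^q$, we have $\min\supp F^q<h$. The additional states in $F^t$ therefore lie below $h$, so the conditional mean of $F^t$ is below $h$. But $\hat H\preceq F^t$ is concentrated on $[h,1]$, a contradiction.

\subsection{Necessity}

Suppose first that there is $l\in L'\setminus L''$. Escud\'e's example applies: take the binary prior with mean $l/2$ and $v=1_{[l,1]}$. Then PNBP holds under $M'$, and $v(e(q))=0$ for all $q$. Since $L''$ is closed, $\Vb_{M'}=R'(0)=1/2>R''(0)=\Vb_{M''}$.

Now let $L'\subseteq L''$ and let (ii) fail, so that $\emptyset\ne A'\subsetneq A''$. One of two cases occurs.

\emph{Case 1.} Some $l_1\in A''\setminus A'$ lies below $\max L'$.

\emph{Case 2.} There are $l_1<l_2<l_3$ in $A''$ with $l_1\in L'$ and $l_2=\max L'$.

Indeed, outside Case 1 all new points exceed $\max L'$. Then $A'$ has at least two elements, since otherwise it would equal $\{\min A''\}$.

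By the definition of $k$ and the closedness of $L''$, there is an interval $J=(y-\delta,y+\delta)$ contained in $(k,l_1)\setminus L''$. For a function $g$, write $g'(s)=g(\max(L'\cap[0,s]))$, and define $g''$ likewise. The argument uses the following claim, which is proved afterwards.

\begin{claim}
\label{claim:prior}
There are a prior $F$ with at most four states and $\pb\in J$, and a non-decreasing upper semi-continuous $g\ge0$ that vanishes exactly on $[0,l_1)$, such that:
\begin{enumerate}
\item $\int g'\dd G$ is maximized over $G\preceq F$ by some $q'\delta_{e(q')}+H'$, where $e(q')\in J$ and $H'\preceq F^{q'}$ is concentrated on $L'\cap[l_1,1]$;
\item every maximizer of $\int g''\dd G$ satisfies $G([l_1,1])>1-q'$.
\end{enumerate}
\end{claim}

Put $x=e(q')>0$ and $v=1_{[x,1]}+\varepsilon g$, with $\varepsilon>0$. Then PNBP holds under $M'$. Also $\max\{1,u'\}=1+\varepsilon g'$ and $\max\{1,u''\}=1+\varepsilon g''$. By part (i) of the claim, $q'+\int v\dd H'=W'(1)$. So $(q',H')$ is a solution under $M'$, and $\Vb_{M'}\ge1$.

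Let $(q,H)$ be any solution under $M''$, and suppose that $e(q)\ge x$. Then $q\ge q'$. Also $v(e(q))=1$, because $e(q)\le\pb<l_1$. So $G=q\delta_{e(q)}+H$ attains $W''(1)$ and maximizes $\int g''\dd G$. But $G([l_1,1])\le1-q'$, contradicting part (ii) of the claim.

Hence $e(q)<x$ and the pool earns $0$. Since $H$ puts no mass on $J$, Markov's inequality bounds the sender's payoff by
\[
(1+\varepsilon g(1))\,H([y+\delta,1])\le(1+\varepsilon g(1))\,\frac{\pb}{y+\delta}.
\]
For small $\varepsilon$ this is below $1$. Thus $\Vb_{M''}<\Vb_{M'}$. \qed

\begin{proof}[Proof of Claim~\ref{claim:prior}]
Let $F=\eta\delta_0+(1-2\eta)\delta_y+\eta K$, where the probability measure $K$ is specified below and $\eta>0$ is small. In both cases $1-q'$ is proportional to $\eta$. So for small $\eta$ the signals described are feasible, and both $\pb$ and $e(q')$ lie in $J$.

\emph{Case 1.} Let $K=\delta_1$ and $g=1_{[l_1,1]}$. Then $g''=g$ and $g'=1_{[h,1]}$, where $h=\min(L'\cap[l_1,1])>l_1$. For $r\in\{l_1,h\}$, convexity of $(s-y)^+$ gives
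\[
G([r,1])\le\eta\,\frac{1-y}{r-y}\qquad\text{for all } G\preceq F.
\]
The bound is attained by merging state $1$ with enough of state $y$ to produce type $r$, and pooling the rest. It is strictly larger at $r=l_1$ than at $r=h$. This proves both parts.

\emph{Case 2.} Fix $b\in(l_1,l_2)$ and $\kappa>0$ with $\kappa(1-b)<l_2-b$. Let $K=\kappa\delta_1+(1-\kappa)\delta_b$. For $j=1,2$, put
\[
\psi_j(s)=(s-y)^++j\,(s-b)^+ .
\]
Let $g$ equal $0$ on $[0,l_1)$, $\psi_1(l_1)$ on $[l_1,l_2)$, $\psi_1(l_2)$ on $[l_2,l_3)$ and $\psi_2(l_3)$ on $[l_3,1]$. Then $g'=\min\{g,g(l_2)\}\le\psi_1$, with equality on $[0,y]\cup\{l_1,l_2\}$. Also $g''=g\le\psi_2$, with equality exactly on $[0,y]\cup\{l_1,l_3\}$.

For $r\in\{l_2,l_3\}$, construct $G_r$ in three steps. First merge state $1$ with enough of state $b$ to produce type $r$. This type has mass $\eta a_r$, where $a_r=\kappa(1-b)/(r-b)<1$. Next merge the remaining mass $\eta(1-a_r)$ of state $b$ with enough of state $y$ to produce type $l_1$. Finally pool everything else. With $\gamma=(b-y)/(l_1-y)>1$,
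\[
G_r([l_1,1])=\eta\,\big(a_r+\gamma(1-a_r)\big),
\]
which is strictly increasing in $r$.

Each merger takes place on an interval where $\psi_1$ and $\psi_2$ are affine, so $\int\psi_j\dd G_r=\int\psi_j\dd F$. Hence $G_{l_2}$ maximizes $\int g'\dd G$, which gives part (i). Likewise $G_{l_3}$ maximizes $\int g''\dd G$, with value $\int\psi_2\dd F$.

Any other maximizer of $\int g''\dd G$ must be concentrated on $[0,y]\cup\{l_1,l_3\}$. It must also give $(s-b)^+$ and $(s-y)^+$ the same integrals as $F$ does. These two equations determine its masses at $l_3$ and $l_1$. Its mass on $[l_1,1]$ is therefore $G_{l_3}([l_1,1])>G_{l_2}([l_1,1])$, which gives part (ii).
\end{proof}

\end{appendices}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item DeMarzo, P., I. Kremer and A. Skrzypacz (2019). Test design and minimum standards. \emph{American Economic Review} 109, 2173--2207.
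\item Dizdar, D. and E. Kov\'a\v{c} (2020). A simple proof of strong duality in the linear persuasion problem. \emph{Games and Economic Behavior} 122.
\item Dworczak, P. and A. Kolotilin (2024). The persuasion duality. \emph{Theoretical Economics} 19.
\item Dworczak, P. and G. Martini (2019). The simple economics of optimal persuasion. \emph{Journal of Political Economy} 127.
\item Dye, R. (1985). Disclosure of nonproprietary information. \emph{Journal of Accounting Research} 23.
\item Escud\'e, M. (2025). Covert learning and disclosure. arXiv:2304.02989, version dated 25 October 2025; first posted April 2023.
\item Grossman, S. (1981). The informational role of warranties and private disclosure about product quality. \emph{Journal of Law and Economics} 24.
\item Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.
\item Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.
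\item Kolotilin, A. (2018). Optimal information disclosure: a linear programming approach. \emph{Theoretical Economics} 13.
\item Milgrom, P. (1981). Good news and bad news: representation theorems and applications. \emph{Bell Journal of Economics} 12.
\item Pei, H. (2015). Communication with endogenous information acquisition. \emph{Journal of Economic Theory} 160.
\item Shishkin, D. (2023). Evidence acquisition and voluntary disclosure. Working paper.
\item Shishkin, D., M. Titova and K. Zhang (2026). Withholding verifiable information. arXiv:2206.09918.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.
\item Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics} 5.
\item Verrecchia, R. (1983). Discretionary disclosure. \emph{Journal of Accounting and Economics} 5.
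\item Whitmeyer, M. and K. Zhang (2022). Costly evidence and discretionary disclosure. arXiv:2208.04922.
\end{list}

\end{document}
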